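\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bxi}{\bar{\xi}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The Loss Landscape of One-hidden-layer ReLU Networks\\ Has an Algorithmic Barrier at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-hidden-layer ReLU networks trained with weight decay on $N=d^p$ random samples in dimension $d$, where $p>2$ is not an even integer. We determine the limiting global minimum of the loss. We then prove that every stable algorithm misses it by a constant, at any width, including the widths at which the landscape has no spurious valleys. Stable algorithms include normalized polynomials of degree $o(d)$ in the labels. For large $p$ and suitable weight decay, the global minimum is arbitrarily close to zero, yet no stable algorithm improves on the zero network.
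\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} main reason to study the loss landscape of a neural network is to learn whether its global minimum can be reached efficiently. The usual hope is that bad local minima are the obstacle and that enough hidden neurons remove it.

Much of the geometry of one-hidden-layer ReLU networks is known. Liu \cite{Liu} showed that each differentiable local minimum is optimal within its activation cell, and described saddle points and non-differentiable minima. One aim of that work was to guide search algorithms that avoid the bad ones. With at least $2N+2$ neurons for $N$ samples, every point is joined to a global minimum by a path along which the loss does not increase, even under weight decay \cite{WLP}.

These results give neither the value of the regularized minimum nor a way to find it. The known obstructions concern worst-case data \cite{Bach,WP}, or random data with a bounded number of neurons \cite{HSS,MZ}. They leave open whether over-parameterization makes the global minimum accessible on typical data.

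We show that it does not, for a broad class of algorithms, once $N$ is much larger than $d^2$. Our contributions, for random inputs and random labels, are the following.
\begin{itemize}
\item We compute the limit of the global minimum for every width $K\gg N/d$. It is an explicit function of the ground state energy of a spherical spin glass (Theorem \ref{thm1}).
\item We prove that a stable algorithm, at any width, stays a constant above this minimum whenever the minimum is nontrivial (Theorem \ref{thm2}). Stability only asks that the weights change little when slightly more than a $1/d$ fraction of the labels is redrawn.
\item We show that the gap approaches the whole loss of the zero network as $\log N/\log d$ grows (Corollary \ref{cor1}).
\end{itemize}
As is usual in random optimization, the lower bound is for a class of algorithms and not for all of polynomial time. We verify stability for low-degree and Lipschitz algorithms. We do not prove that gradient descent, whose ReLU updates are discontinuous, is stable.

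Section \ref{s2} sets up the model. Section \ref{s3} finds the global minimum, and Section \ref{s4} proves the barrier. Section \ref{s5} constructs the near-optimal networks used in Section \ref{s3}. Section \ref{s6} contains the deferred proofs, and Section \ref{s7} discusses related work.

\section{Network Model and Preliminaries}\label{s2}

\subsection{One-hidden-layer ReLU Networks with Weight Decay}

The inputs $x_1,\dots,x_N$ are uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, the labels $y_i$ are uniform signs, and all are independent. Write $(f,g)_N=\frac1N\sum_if(x_i)g(x_i)$, and let $\|\cdot\|_N$ be the corresponding norm. A network with weights $\Theta=(z_j,w_j)_{j\le K}$ computes $f(x)=\sum_jz_j[w_j\cdot x]_+$. Its loss is
\begin{equation}
L(\Theta)=\frac12\|f-y\|_N^2+\frac\lambda2|\Theta|^2,\qquad \lambda=\tau\sqrt{d/N},
\end{equation}
where $|\cdot|$ is the Euclidean norm and $\tau>0$ is fixed. The zero network has loss $1/2$. Theorem \ref{thm1} shows that this is the scale of $\lambda$ on which the minimum moves from $0$ to $1/2$.

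Throughout, we fix an even integer $k\ge4$ and let $d\to\infty$ with
\begin{equation}\label{regime}
d^{k-2}\log d\ll N\ll d^k .
\end{equation}
Here $a\ll b$ means $a/b\to0$. Constants $c,C$ may depend on fixed parameters, but not on $d,N,K$. Constants $c_0,C_0$ are absolute. All may change from line to line.

\subsection{The Energy of a Neuron}

Let $S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $dw$. Let $\cP$ be the space of polynomials of degree at most $k-2$ on the input sphere, and let $\|\cdot\|$ be the $L^2$ norm there. For $w\in S$, subtract from $[w\cdot x]_+$ its orthogonal projection on $\cP$, and call the remainder $\phi_w(x)=\phi(w\cdot x)$. Since $[t]_+=(t+|t|)/2$, the function $\phi(t)$ is $|t|/2$ minus an even polynomial of degree at most $k-2$, with coefficients bounded in $d$. Define
\[
H(w)=\frac1{\sqrt{Nd}}\sum_{i=1}^Ny_i\phi_w(x_i).
\]
The \textbf{mass} of neuron $j$ and, when the mass is positive, its \textbf{energy} are
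\[
b_j=\sqrt{d/N}\,|z_j||w_j|,\qquad e_j=\operatorname{sign}(z_j)H(w_j/|w_j|).
\]

Put $\psi_w(x)=(|w\cdot x|-\E|w\cdot x|)/2$. Let $Q_j$ be the Gegenbauer polynomials of $S$, with $Q_j(1)=1$. Let $c_{j,d}^2$ be the squared norm of the harmonic component of degree $j$ of $[w\cdot x]_+$. It vanishes for odd $j\ge3$. For $q=w\cdot w'$,
\[
\E\phi_w\phi_{w'}=\E\psi_w\phi_{w'}=\xi_d(q):=\sum_{j\ge k}c_{j,d}^2Q_j(q),\qquad
\E\psi_w\psi_{w'}=\kappa(q):=\sum_{j\ge2}c_{j,d}^2Q_j(q).
\]
The limit of $\xi_d$ is given by the Hermite coefficients of the ReLU:
\[
\xi(q)=\sum_{j\ge k,\ j\text{ even}}c_j^2q^j,\qquad c_j^2=\frac{((j-3)!!)^2}{2\pi\,j!}\asymp j^{-5/2},\qquad \bxi:=\xi(1)<1 .
\]
Thus $\xi$ is even and convex, $0\le\xi(q)\le\bxi q^k$, and $\xi'(1)\le C_0k\bxi$. Section \ref{s6} verifies that, uniformly on $[-1,1]$,
\begin{equation}\label{kernel}
\xi_d(q)=\xi(q)+O(1/d),\qquad|\xi_d(q)|\le C(q^2+1/d)^{k/2},\qquad|\kappa(q)|\le C(q^2+1/d).
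\end{equation}

\subsection{Comparison with a Spherical Spin Glass}

Let $G$ be the centered Gaussian field on $S$ with covariance $\xi(w\cdot w')/d$. It satisfies
\begin{equation}\label{incr}
\E(G(w)-G(w'))^2\le\xi'(1)|w-w'|^2/d .
\end{equation}
Define
\begin{equation}\label{parisi}
\cE=\inf_\chi\ \frac12\int_0^1\Big(\xi''(q)\chi(q)+\frac1{\chi(q)}\Big)dq\ \in(0,\infty),
\end{equation}
where $\chi$ ranges over the positive, continuous, concave, non-increasing functions on $[0,1]$. This constant depends only on $k$. The next two lemmas are proved in Section \ref{s6}.

\begin{lemma}\label{lem1}
We have $\E\sup G\to\cE$. If $g$ is an independent standard Gaussian vector and $\alpha$ is fixed, then
\[
\E\sup_w\big(G(w)+\alpha\,g\cdot w/\sqrt d\big)\le\cE(1+\alpha^2/\bxi)+o(1).
\]
\end{lemma}

\begin{lemma}\label{lem2}
There is a set of inputs, called good, whose probability tends to one and on which the following statements hold uniformly. Expectations and probabilities are conditional on the inputs.
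\begin{itemize}
\item[(a)] $\E\sup_{|w-w'|\le\eta}|H(w)-H(w')|\le C\sqrt\eta$, and the same holds for $G$.
\item[(b)] Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\{(p(x_i))_i:p\in\cP\}$. Then $\E\|\Pi y\|_N^2=o(1)$ and $\E\sup_w|(\Pi y,\phi_w)_N|=o(\sqrt{d/N})$. Also $\|w\cdot x\|_N\le2$ for all $w\in S$.
\item[(c)] Fix $m$. Let $y^1,\dots,y^m$ be sign vectors whose rows $(y_i^1,\dots,y_i^m)$ are i.i.d.\ and centered, with $\E y_i^ay_i^b=t_{ab}$. Let $H^a$ be their energy functions, and let $G^a$ be centered jointly Gaussian fields with covariances $t_{ab}\xi(w\cdot w')/d$. For nonempty compact $T\subset S^m$, put $Z=\sup_T\sum_aH^a(w_a)$. Then, uniformly in $T$ and in the law of the rows,
\[
\E Z=\E\sup_T\sum_aG^a(w_a)+o(1),\qquad\Pr(Z\ge\E Z+\eta)\le e^{-c\eta^2d}.
\]
\end{itemize}
\end{lemma}

\section{The Value of the Global Minimum}\label{s3}

Let $\Psi(u)=u-u^2/2$ for $0\le u\le1$, and $\Psi(u)=1/2$ for $u\ge1$. The first lemma says that a network with small loss must put mass on neurons of high energy.

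\begin{lemma}\label{lem3}
With probability tending to one, $\sup|H|\le\cE+o(1)$, and every network of any width with $L\le1/2$ satisfies, for all $e>0$,
\[
L\ge\Psi(\tau/e)-(\cE+1)\sum_{j:\,e_j>e}b_j-o(1).
\]
\end{lemma}

The converse is harder. A single neuron has correlation only $O(\sqrt{d/N})$ with the labels. Everything else in its output must cancel, to a smaller order than this, when neurons are averaged. The next lemma, proved in Section \ref{s5}, achieves this cancellation at nearly maximal energy.

\begin{lemma}\label{lem4}
For every $\eta>0$ and all large $d$, there are a number $e\in[\cE-\eta,C]$ and a data-dependent distribution of pairs $(\sigma,w)\in\{\pm1\}\times S$ such that
\[
F(x)=\sqrt{N/d}\ \E_{(\sigma,w)}\,\sigma[w\cdot x]_+\qquad\text{satisfies}\qquad\E\|F-ey\|_N^2\to0 .
\]
\end{lemma}

\begin{thm}\label{thm1}
Assume \eqref{regime} and $K\gg N/d$. Then $\min_\Theta L(\Theta)\to\Psi(\tau/\cE)$ in probability.
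\end{thm}

\subsection{Proofs of Lemma \ref{lem3} and Theorem \ref{thm1}}

\begin{proof}[\bfseries Proof of Lemma \ref{lem3}]
The bound on $|H|$ follows from Lemmas \ref{lem1} and \ref{lem2}(c), applied to $y$ and $-y$. Since $z_j^2+|w_j|^2\ge2|z_j||w_j|$, we have $L\ge\frac12\|f-y\|_N^2+\tau\sum_jb_j$. Hence $\sum_jb_j\le1/(2\tau)$ and $\|f\|_N\le2$. With $\hat w_j=w_j/|w_j|$, the function $f-\sum_jz_j|w_j|\phi_{\hat w_j}$ lies in $\cP$. By Lemma \ref{lem2}(b),
\[
(y,f)_N=(\Pi y,f)_N+\sum_jz_j|w_j|\,(y-\Pi y,\phi_{\hat w_j})_N=\sum_jb_je_j+o(1).
\]
Take $u=\min(1,\tau/e)$ and use $\frac12\|f-y\|_N^2\ge u(y,y-f)_N-u^2/2$. This gives
\[
L\ge u-\frac{u^2}2+\sum_jb_j(\tau-ue_j)-o(1).
\]
The terms with $e_j\le e$ are nonnegative, and the others are at least $-(\cE+1)b_j$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{thm1}]
For the lower bound, apply Lemma \ref{lem3} with $e=\cE+\eta$ and let $\eta\to0$. For the upper bound, draw $K$ independent pairs from the distribution in Lemma \ref{lem4}. Put $t=[1-\tau/e]_+$ and
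\[
f(x)=\frac{t\sqrt{N/d}}{eK}\sum_{j=1}^K\sigma_j[w_j\cdot x]_+ .
\]
For good inputs, the mean of $\|f-tF/e\|_N^2$ over the draws is at most $CN/(dK)\to0$. So $\|f-ty\|_N\to0$ in probability. Scale each neuron so that its two layers have equal norm. Then
\[
L=\tfrac12(1-t)^2+\tau t/e+o(1)=\Psi(\tau/e)+o(1).
\]
Let $\eta\to0$.
\end{proof}

\section{Stable Algorithms Miss the Global Minimum at Every Width}\label{s4}

An algorithm maps the inputs, the labels and an independent random seed to weights $\Theta$. Its width $K$ is an arbitrary function of $d$. Obtain $y'$ from $y$ by redrawing each label independently with probability $\varepsilon$. Let $\Theta'$ be the output on $y'$, with the same inputs and seed. We call the algorithm \textbf{stable} if, for some sequence $\varepsilon\to0$ with $\varepsilon d\to\infty$,
\begin{equation}\label{stable}
\lambda\min_\rho|\Theta-\rho\Theta'|^2\to0\quad\text{in probability},
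\end{equation}
where $\rho$ ranges over permutations of the hidden neurons. Every network with $L\le1/2$ has $\lambda|\Theta|^2\le1$, so \eqref{stable} measures change on the natural scale of the weights. The running time and the dependence on the inputs are unrestricted. Two standard classes are stable.
\begin{itemize}
\item \emph{Low-degree algorithms.} Suppose that $\Theta$ is a polynomial in $y$ of degree $1\le D\ll d$, and that $\lambda\E|\Theta|^2=O(1)$. Fourier expansion on the cube gives $\E|\Theta-\Theta'|^2\le2\varepsilon D\,\E|\Theta|^2$. Take $\varepsilon=(dD)^{-1/2}$.
\item \emph{Lipschitz algorithms.} Suppose that $\sqrt\lambda\,|\Theta-\Theta'|\le\Lambda\|y-y'\|_N$ with $1\le\Lambda\ll\sqrt d$. Since $\E\|y-y'\|_N^2=2\varepsilon$, we can take $\varepsilon=1/(\Lambda\sqrt d)$.
\end{itemize}

The obstruction is that a direction cannot keep a high energy while following the labels in small steps. Let $y^0=y,y^1,y^2,\dots$ be obtained by successive redrawings at rate $\varepsilon$, and let $H^0,H^1,\dots$ be their energy functions.

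\begin{lemma}\label{lem5}
There are constants $\cA,\eta,c,C>0$, depending only on $k$, with
\begin{equation}\label{gap}
\cA<\cE,\qquad\cA\le C_0\,\cE\sqrt{\frac{\log\log k}{\log k}},
\end{equation}
such that the following holds. Let $\varepsilon\to0$, $\varepsilon d\to\infty$ and $n=2\lceil C/\varepsilon\rceil$. For good inputs and large $d$, with probability at least $1-e^{-cd}$, there is no sequence $w_0,\dots,w_n\in S$ with $|w_{\ell+1}-w_\ell|\le\eta$ and $H^\ell(w_\ell)\ge\cA$ for all $\ell$.
\end{lemma}

\begin{thm}\label{thm2}
Assume \eqref{regime}. With probability tending to one, the output of a stable algorithm of any width satisfies
\[
L(\Theta)\ge\Psi(\tau/\cA)-o(1).
\]
For every $\tau<\cE$, the constant $\Psi(\tau/\cA)$ is strictly larger than the limiting global minimum $\Psi(\tau/\cE)$.
\end{thm}

Taking $\tau=\cA$, $N=d^{k-1}$ and $k$ large, and using $\Psi(u)\le u$, we obtain the following.

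\begin{cor}\label{cor1}
For every $\delta>0$ there are $p$ and $\tau$ with this property. If $N=d^p$ and $K\gg N/d$, then $\min L\le\delta$ with probability tending to one, while each stable algorithm has $L\ge1/2-o(1)$ with probability tending to one.
\end{cor}

This is consistent with the absence of spurious valleys. The descent paths of \cite{WLP} shrink redundant neurons to zero and regrow them in the directions of an optimal network. The difficulty lies in finding those directions.

\subsection{Proofs of Lemma \ref{lem5} and Theorem \ref{thm2}}

\begin{proof}[\bfseries Proof of Lemma \ref{lem5}]
Steps 1 and 2 prove the claim for some $\cA<\cE$. Step 3 proves it, for large $k$, with a value satisfying the second inequality in \eqref{gap}. We then use the smaller value. For bounded $k$, the second inequality follows from the first by enlarging $C_0$.

\emph{Step 1: a forbidden overlap.} Let $F(w)=G(w)+\alpha\,g\cdot w/\sqrt d$, and let $F'$ be an independent copy. Fix $s\in(0,1/2)$ and let $O$ be an independent Haar orthogonal matrix. By rotation invariance, for every $u>0$,
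\[
\E\sup_{w\cdot w'\ge s}\big(F(w)+F'(w')\big)\le\E\sup_{w,w'}\big(F(w)+F'(w')+u\,w\cdot Ow'\big)-us .
\]
Realize $O$ as the polar factor of a standard Gaussian matrix $\Gamma$. Then $\E[\Gamma\mid O]=a_d\sqrt d\,O$, where $a_d\to8/(3\pi)>1/2$. By Jensen's inequality, replacing $O$ by $\Gamma/(a_d\sqrt d)$ can only increase the right side.

Next, $1-qq'\le(1-q)+(1-q')$ for $q,q'\le1$. So the Sudakov--Fernique inequality, applied conditionally on $F,F'$, lets us replace the bilinear term by $2u(g_1\cdot w+g_2\cdot w')/\sqrt d$, with new independent Gaussian vectors $g_1,g_2$. Lemma \ref{lem1} now gives the bound $2\cE(1+(\alpha^2+4u^2)/\bxi)-us+o(1)$. With $u=\bxi s/(16\cE)$,
\begin{equation}\label{indep}
\E\sup_{w\cdot w'\ge s}\big(F(w)+F'(w')\big)\le2\cE+\frac{2\cE\alpha^2}{\bxi}-\frac{\bxi s^2}{32\cE}+o(1).
\end{equation}

Let $G^1,G^2$ be copies of $G$ with cross-covariance $t\xi/d$, where $t\in[0,1]$. Consider $G^1(w)+G^2(w')$ on the set $w\cdot w'=s$. For two points $(w,w')$ and $(v,v')$ of this set, the correlation adds to the variance of the increment $1/d$ times
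\[
2t\big[2\xi(s)-\xi(w\cdot v')-\xi(v\cdot w')\big]\le2t\xi'(s)\,(w-v)\cdot(w'-v')\le\xi'(s)\big(|w-v|^2+|w'-v'|^2\big).
\]
The first inequality is the convexity of $\xi$. By Sudakov--Fernique, the expected supremum is at most \eqref{indep} with $\alpha^2=\xi'(s)$. Since $k\ge4$, we have $\xi'(s)\le\xi'(1)s^3$. We can therefore fix $s$ and $\Delta\in(0,\cE)$ so that this bound is at most $2\cE-4\Delta$ for large $d$.

\emph{Step 2: a path must meet the forbidden overlap.} For small fixed $\eta$, the expected supremum of $G^1(w)+G^2(w')$ is at most $2\cE-3\Delta$ in each of two cases:
\[
\text{(i) over }|w\cdot w'-s|\le\eta,\text{ for any }t\in[0,1];\qquad\text{(ii) over }w\cdot w'\ge s,\text{ for }t\le\eta .
\]
Case (i) follows from Step 1 and Lemma \ref{lem2}(a). For (ii), write $G^2=tG^1+\sqrt{1-t^2}\,G'$ with $G'$ independent of $G^1$, and use \eqref{indep} with $\alpha=0$.

The labels $y^0$ and $y^\ell$ have correlation $(1-\varepsilon)^\ell$. Choose $C$ so that $(1-\varepsilon)^n\le\eta$, and put $\cA=\cE-\Delta$. Apply Lemma \ref{lem2}(c) and a union bound over the $n+1\le d$ times. With probability $1-e^{-cd}$, we have $H^0(w)+H^\ell(w')<2\cA$ on the set (i) for all $\ell$, and on the set (ii) for $\ell=n$. Along a sequence as in the lemma, $w_0\cdot w_\ell$ starts at $1$ and moves by at most $\eta$ per step. So it either comes within $\eta$ of $s$ or ends above $s$. Both have been excluded.

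\emph{Step 3: large $k$.} By a volume bound, $S$ contains $(c_0k)^{(d-1)/2}$ points with pairwise overlaps $|q|\le1-1/k$. For these, $\xi(q)\le\bxi/2$. Sudakov's minoration gives $\cE\ge c_0\sqrt{\bxi\log k}$.

Put $m=\lceil\log k\rceil$ and $\eta=\sqrt{2\log m/k}$, with $k$ so large that $2m\eta\le1$. Given a sequence as in the lemma, select $m$ times as follows. Start with time $0$. Each new time is the first later one at which the sequence is at distance at least $\eta$ from all selected points, or at which $\lceil\varepsilon^{-1}\log m\rceil$ steps have passed since the last selection. For suitable $C$, all these times are at most $n$. Call the selected points $v_1,\dots,v_m$, and let $t_{ab}$ be the correlations of their labels. Then
\begin{equation}\label{tuple}
\text{each $v_a$ with $a>1$ is within $2\eta$ of an earlier one},\qquad t_{ab}\,\xi(v_a\cdot v_b)\le\bxi/m\quad(a\ne b).
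\end{equation}
Indeed, for each pair, either $t_{ab}\le1/m$ or $0\le v_a\cdot v_b\le1-\eta^2/2$.

Fix the times and let $T$ be the set of tuples satisfying \eqref{tuple}. On $T$, the field $\sum_aG^a(v_a)$ has variance at most $2m\bxi/d$. By \eqref{incr}, moving each point by at most $u/(C_0\sqrt{km})$ changes it by at most $u\sqrt{m\bxi/d}$ in $L^2$. Cover $v_1$ on the sphere, and cover each later point in a ball around an earlier one. For $u\le3$, the logarithm of the resulting covering number is at most
\[
m\log m+d\log\frac{C_0\sqrt{km}}u+md\log\frac{C_0m}u\le C_0\,md\log\frac{C_0m}u .
\]
Dudley's inequality bounds the expected supremum by $C_0m\sqrt{\bxi\log m}$. Apply Lemma \ref{lem2}(c) and a union bound over the at most $d^m$ choices of times. This excludes the sequence when $\cA=(C_0+1)\sqrt{\bxi\log m}$, which proves \eqref{gap}.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem \ref{thm2}]
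We follow a neuron chosen in proportion to its mass, so that the width plays no role. Fix good inputs and the seed. Let $b_j(y)$ be the masses of the output on $y$, redefined as zero if $\lambda|\Theta|^2>4$. Then $\sum_jb_j(y)\le2/\tau$.

For each pair $y,y'$ choose a matching of neurons that attains the minimum in \eqref{stable}. Use its inverse for $y',y$, and the identity if $y=y'$. Call matched neurons $(y,j)$ and $(y',j')$ \emph{linked} if both have positive mass and energy at least $\cA$, their output weights have the same sign, and their directions are within $\eta$.

Give the state $(y,j)$ the measure $\Pr(y)b_j(y)$. The total measure is $m_0\le2/\tau$. On the corresponding $L^2$ space define
\[
(\cT F)(y,j)=\E\Big[\mathbf 1\{\text{linked}\}\min\Big(1,\frac{b_{j'}(y')}{b_j(y)}\Big)F(y',j')\ \Big|\ y\Big].
\]
The pair $(y,y')$ is exchangeable, so $\cT$ is self-adjoint. A chain of $n$ links gives a sequence excluded by Lemma \ref{lem5}, either for the labels $y^\ell$ or for their negatives. Hence $(1,\cT^n1)\le(2/\tau)\,2e^{-cd}$. As $n$ is even, the spectral theorem and Jensen's inequality give $(1,\cT1)^n\le m_0^{n-1}(1,\cT^n1)$. Since $n\ll d$,
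\begin{equation}\label{linked}
\E\sum_{j\text{ linked}}\min\big(b_j(y),b_{j'}(y')\big)=(1,\cT1)\le\frac2\tau\,(2e^{-cd})^{1/n}\to0 .
\end{equation}
This bound is uniform in the seed and in the good inputs.

Now average over inputs and seed, and work on the event $L(\Theta)\le1/2$, outside which there is nothing to prove. The statements below hold with probability tending to one. Relabel $\Theta'$ by the matching. Stability gives $\lambda|\Theta-\Theta'|^2=o(1)$, and in particular $\lambda|\Theta'|^2\le4$. The vector
\[
R_j=\sqrt{d/N}\,\big([z_j]_+w_j,\ [-z_j]_+w_j\big)\in\mathbb R^{2d}
\]
has norm $b_j$. By Cauchy--Schwarz,
\[
\sum_j|R_j-R_j'|\le\sqrt{d/N}\,|\Theta-\Theta'|\,(|\Theta|+|\Theta'|)=o(1).
\]
So, apart from neurons of total mass $o(1)$, we have $|R_j-R'_j|\le o(1)\,b_j$. Such a neuron keeps its sign and at least half its mass, and its direction moves by $o(1)$.

Lemma \ref{lem2}(c), applied to $\pm(y,-y')$ on the diagonal of $S^2$, gives $\sup|H^0-H^1|=o(1)$. Together with Lemma \ref{lem2}(a), this shows that the energy of such a neuron changes by $o(1)$. Fix $e>\cA$. Each of these neurons with $e_j>e$ is then linked, so \eqref{linked} gives $\sum_{e_j>e}b_j=o(1)$. Lemma \ref{lem3} yields $L\ge\Psi(\tau/e)-o(1)$. Let $e\downarrow\cA$.
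\end{proof}

\section{Construction of Near-optimal Networks}\label{s5}

We draw each neuron from a low-temperature Gibbs measure. Before each draw we add a few fresh synthetic samples to the data. This costs little energy, and it makes different neurons almost as uncorrelated as uniform directions.

Fix $\beta,\delta>0$ and put $\gamma=\beta\sqrt{d/N}$. A sample $(x,y)$ defines the function $v(w)=y\phi_w(x)$. A list of $M$ samples defines the probability measure
\[
\pi(dw)=\mathcal Z^{-1}\exp\Big(\gamma\sum_{i\le M}v_i(w)\Big)dw .
\]
Take two lists of $M$ i.i.d.\ samples that share their first $n$ samples and are otherwise independent. Let $\pi,\pi'$ be their measures. Write $\av{\cdot}$ for the average over independent \emph{replicas} $w_1,w_2,\ldots\sim\pi$ and $w_1',w_2',\ldots\sim\pi'$, and put $\nu_n^M(h)=\E\av h$. Let $q_{ab}=w_a\cdot w_b'$ and $q=q_{11}$.

The next two lemmas hold uniformly for $n\le N$ and $M\ge(1+\delta)N$. As $\delta$ is arbitrary, they remain available after a few samples are deleted.

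\begin{lemma}\label{lem6}
For every fixed $m$, $\nu_n^M(q^{2m})=O(d^{-m})$.
\end{lemma}

\begin{lemma}\label{lem7}
$\nu_n^M(\kappa(q))=o(d/N)$.
\end{lemma}

\subsection{The Effect of One Sample}

Adding a fresh sample multiplies $\pi$ by $\omega(w)=e^{\gamma v(w)}/\av{e^{\gamma v}}$. Since $|w\cdot x|\le\sqrt d$ and $\gamma d^{(k-4)/2}\to0$, we have $|\gamma v(w)|\le o(1)(1+(w\cdot x)^2)$. Also, $w\cdot x$ is sub-Gaussian and $1/\av{e^{\gamma v}}\le\av{e^{-\gamma v}}$. By the H\"older and Jensen inequalities, each fixed moment of $\omega(w)$, of $1/\omega(w)$, and of each $\gamma$-derivative of $\omega(w)$ is therefore bounded. These moments are over the fresh sample. The bounds are uniform in $\pi$ and $w$, and hold for all smaller $|\gamma|$. They control all Taylor remainders below.

Let $h$ depend on a fixed number $r$ of replicas from each measure. Put $\Omega=\prod_{a\le r}\omega(w_a)$, and define $\Omega'$ likewise from $\pi'$ and the same fresh sample. Comparing a shared sample with two independent ones gives
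\[
\nu_{n+1}^M(h)-\nu_n^M(h)=\nu_n^{M-1}\big(h\operatorname{Cov}(\Omega,\Omega')\big),
\]
where the covariance is over the fresh sample. This covariance vanishes at $\gamma=0$, and it is even in $\gamma$ because the label is symmetric. Its Taylor coefficients are averages, over further replicas, of deterministic functions. For $\gamma^2$ the function is
\[
\sum_{a,b\le r}\big(\xi_d(q_{ab})-\xi_d(q_{a,r+1})-\xi_d(q_{r+1,b})+\xi_d(q_{r+1,r+1})\big).
\]
For $\gamma^4$ it is a bounded function of $r+3$ replicas from each measure. Put $\Xi=\max_{a,b\le r+1}|\xi_d(q_{ab})|$. We obtain a deterministic function $J$ of the replicas such that
\begin{equation}\label{step}
\nu_{n+1}^M(h)-\nu_n^M(h)=\nu_n^{M-1}(hJ)+O(\gamma^6)\,\nu_n^{M-1}(|h|),\qquad|J|\le C(\gamma^2\Xi+\gamma^4).
\end{equation}
Since $\E\Omega=1+O(\gamma)$, we have $\nu_n^{M-1}\le2\nu_n^M$ on nonnegative functions of a fixed number of replicas. Hence
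\begin{equation}\label{crude}
|\nu_{n+1}^M(h)-\nu_n^M(h)|\le C\,\nu_n^M\big(|h|(\gamma^2\Xi+\gamma^4)\big).
\end{equation}
Note that $\gamma^4\le C/N$, because $N\gg d^2$. When $n=0$, rotation invariance makes $q$ a coordinate of a uniform point of $S$. The even moments of $\sqrt d\,q$ are then at most those of a standard Gaussian.

\subsection{Proofs of Lemmas \ref{lem6}, \ref{lem7} and \ref{lem4}}

\begin{proof}[\bfseries Proof of Lemma \ref{lem6}]
We omit the superscript $M$.

\emph{Step 1: few shared samples.} Every $q_{ab}$ has the same law as $q$. Expanding the exponential and using H\"older's inequality gives $\nu_n(q_{ab}^2e^{\theta dq^2})\le\nu_n(q^2e^{\theta dq^2})$ for $\theta\ge0$. By \eqref{kernel} and \eqref{crude},
\[
\nu_{n+1}(e^{\theta dq^2})\le\nu_n\Big(e^{\theta dq^2}\big(1+C(1+dq^2)/N\big)\Big)\le e^{C/N}\nu_n(e^{(\theta+C/N)dq^2}).
\]
For $n_0=\lfloor cN\rfloor$ with $c$ small, iteration gives $\nu_{n_0}(e^{dq^2/8})\le C\nu_0(e^{dq^2/4})\le C$. So the lemma holds at $n=n_0$.

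\emph{Step 2: large overlaps are rare.} The tensor $\Phi=\av{w_1^{\otimes2m}}$ is a symmetric function of the $M$ samples and has norm at most one. Its Hoeffding decomposition gives numbers $W_j\ge0$ with
\[
\nu_n(q^{2m})=\E\big|\E[\Phi\mid\text{first $n$ samples}]\big|^2=\sum_j\binom njW_j,\qquad\sum_j\binom MjW_j\le1 .
\]
Split the sum at $j=\ell\le n_0/2$. For all $n\le N$,
\[
\nu_n(q^{2m})\le(2N/n_0)^\ell\,\nu_{n_0}(q^{2m})+(1+\delta)^{-\ell}.
\]
Taking $\ell$ to be a small multiple of $m\log d$ gives $O(d^{-cm})$, with $c$ independent of $m$. Fix $s_0=\min(1/2,1/(4\beta))$. It follows that $\nu_n(|q|>s_0)=O(d^{-\infty})$, meaning that it is smaller than every power of $d$.

\emph{Step 3: intermediate overlaps are rare.} Let $0<s\le d^{-1/4}$ and $I=\{s\le|q|\le s_0\}$. Define
\[
h_n=\mathbf 1_I\exp\Big(\Big(\frac14-\frac n{8N}\Big)dq^2\Big),\qquad\Lambda_n(h)=\E\log(1+\av h),\qquad u_n=\Lambda_n(h_n),
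\]
where $\Lambda_n$ uses lists with $n$ shared samples. Fix $n<N$ and put $h=h_{n+1}$. Delete sample $n+1$ from both lists. Up to \eqref{rec}, the symbols $\pi,\pi',\av\cdot$ refer to the shortened lists.

Put $Z=\av h$ and $p=Z/(1+Z)$. Let $\mu$ be the measure with density $h/Z$ with respect to $\pi\otimes\pi'$, and let $\mu_1,\mu_2$ be its marginals. Restoring the samples turns $Z$ into $ZY$, where $Y=\mu(\omega(w)\omega'(w'))$. It therefore adds $\log(1-p+pY)$ to $\log(1+Z)$. The two restored samples are equal in $\Lambda_{n+1}$ and independent in $\Lambda_n$.

In both cases the mean of the added term is even in $\gamma$. Its fourth derivative is $O(p)$. Indeed, the derivatives of the logarithm are polynomials without constant term in the ratios $pY^{(j)}/(1-p+pY)$, and these are at most $p|Y^{(j)}|\max(1,1/Y)$ in absolute value. Its second derivative at zero is $p\,\E\ddot Y-p^2\,\E\dot Y^2$. Only the terms that involve both lists differ between the two cases. Writing $[a,b]=\iint\xi_d(w\cdot w')\,a(dw)\,b(dw')$, we get
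\[
\Lambda_{n+1}(h)-\Lambda_n(h)=\gamma^2\,\E\Big\{p\,\mu(\xi_d(q))-p^2[\mu_1,\mu_2]+p(1-p)\big([\pi,\pi']-[\mu_1,\pi']-[\pi,\mu_2]\big)\Big\}+O(\gamma^4\E p).
\]
Now use $\xi_d=\xi+O(1/d)$ and $0\le\xi(q)\le q^4$. The three subtracted terms can be dropped at a cost $O(p/d)$, and $\beta^2\xi(q)\le q^2/16$ on $I$. Thus
\begin{equation}\label{up}
\Lambda_{n+1}(h)-\Lambda_n(h)\le\frac d{16N}\E\,p\mu(q^2)+\frac CN\,\E\,p\big(1+d\av{q^4}\big).
\end{equation}

The change from $h_n$ to $h$ cancels the first term on the right. The map $\theta\mapsto\log(1+\av{\mathbf 1_Ie^{\theta dq^2}\omega\omega'})$ is convex, and $1+ZY\le(1+Z)\max(1,Y)$. Therefore
\begin{equation}\label{down}
\Lambda_n(h_n)-\Lambda_n(h)\ge\frac d{8N}\E\,p\,\mu\Big(\frac{q^2\omega\omega'}{\max(1,Y)}\Big)\ge\frac d{16N}\E\,p\mu(q^2).
\end{equation}
The last step holds because $\omega(w)\omega'(w')/\max(1,Y)$ has mean $1+O(\gamma)$ for each fixed $w,w'$.

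For the second term in \eqref{up}, Jensen's inequality gives $d\av{q^2\mathbf 1_I}\le8\log(1+Z)$. Since $ds^4\le1$,
\[
d\av{q^4}\le1+8\log(1+Z)+d\av{\mathbf 1\{|q|>s_0\}} .
\]
Also $p\le\min(1,\log(1+Z))$. Finally, $\log(1+ZY)\ge\min(1,Y)\log(1+Z)$ implies $\E\log(1+Z)\le2u_n$. Combining these bounds with \eqref{up}, \eqref{down} and Step 2 gives
\begin{equation}\label{rec}
u_{n+1}\le(1+C/N)\,u_n+O(d^{-\infty})/N .
\end{equation}
Initially, $u_0\le\nu_0(h_0)\le e^{-ds^2/8}\nu_0(e^{3dq^2/8})\le2e^{-ds^2/8}$. Moreover $\nu_n(I)\le u_n/\log2$. Hence
\[
\nu_n(|q|\ge s)\le Ce^{-ds^2/8}+O(d^{-\infty})
\]
uniformly for $s\le d^{-1/4}$. Integrate this tail bound, using its value at $d^{-1/4}$ for larger $s$.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{lem7}]
Write $\kappa=\kappa(q)$ and $D_n=\nu_{n+1}^M(\kappa)-\nu_n^M(\kappa)$. We have $\nu_0^M(\kappa)=0$. By \eqref{kernel}, \eqref{step} and Lemma \ref{lem6},
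\[
D_n=\nu_n^{M-1}(\kappa J)+O(\gamma^6/d).
\]
Apply \eqref{crude} to $h=\kappa J$, and bound the moments by Lemma \ref{lem6} and H\"older's inequality. This gives
\begin{equation}\label{second}
N|D_n-D_0|\le\frac{CN^2}d\big(\gamma^2d^{-k/2}+\gamma^4\big)^2+\frac{CN\gamma^6}d\le C\Big(d^{1-k}+\frac{d^3}{N^2}\Big).
\end{equation}

It remains to estimate $D_0=\E\iint\kappa(w\cdot w')g(w)g(w')\,dw\,dw'$. Here $g$ is the density of the conditional mean of $\pi$ given its first sample $(x,y)$. Let $\pi_-(w)$ be the density obtained without that sample, so that $\E\pi_-(w)=1$. Expanding $\omega$ gives
\[
g(w)=1+\gamma y\Big(\phi(w\cdot x)-\int\E[\pi_-(w)\pi_-(w')]\,\phi(w'\cdot x)\,dw'\Big)+r(w),\qquad\E\,r(w)^2\le C\gamma^4 .
\]
The kernel $\E[\pi_-(w)\pi_-(w')]$ is Markov and rotation invariant. So the bracket has bounded $L^2(dw)$ norm and, by the Funk--Hecke formula, contains only harmonics of degree at least $k$.

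The integral operator with kernel $\kappa$ annihilates harmonics of degree $0$ and $1$. On harmonics of degree $j\ge2$, its eigenvalue is $c_{j,d}^2$ divided by their dimension. This is $O(d^{-2})$ for all $j\ge2$ and $O(d^{-k})$ for $j\ge k$. Therefore
\[
0\le ND_0\le CN(\gamma^2d^{-k}+\gamma^4d^{-2})\le C(d^{1-k}+1/N).
\]
This bound and \eqref{second} are both $o(d/N)$, since $d^2\ll N\ll d^k$. Sum the increments $D_n$.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{lem4}]
Let $M=\lceil(1+2\delta)N\rceil$. Draw a uniform sign $\sigma$ and append $M-N$ fresh samples to the data $(x_i,\sigma y_i)_{i\le N}$. Then draw $w$ from the resulting measure $\pi$. Let $\E'$ average over the fresh samples, and let $u_\sigma(x)=\E'\av{\psi_w(x)}$. The measure $\pi$ is even, so the linear part of the ReLU averages to zero. The constant part cancels between the two signs. Hence $F=\sqrt{N/d}\,(u_+-u_-)/2$.

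Take $\sigma=+1$, and let $\av\cdot_-$ denote the average with the first sample deleted. Expanding $\omega$ gives
\begin{equation}\label{cavity}
u_+(x_1)=U+\gamma y_1V+O_{L^2}(\gamma^2),
\end{equation}
where
\[
U=\E'\av{\psi_{w_1}(x_1)}_-,\qquad V=\E'\big\langle\psi_{w_1}(x_1)\big(\phi_{w_1}(x_1)-\phi_{w_2}(x_1)\big)\big\rangle_- .
\]
By Lemma \ref{lem7}, $\E U^2=\nu_{N-1}^{M-1}(\kappa)=o(\gamma^2)$. Integrating out $x_1$ shows that $\E V^2=\nu_{N-1}^{M-1}(h)$ for a bounded function $h$ of two replicas from each measure. By rotation invariance, $\nu_0^{M-1}(h)=(\E V)^2$. So \eqref{crude} and Lemma \ref{lem6} give
\[
\operatorname{Var}V\le CN(\gamma^2d^{-k/2}+\gamma^4)\to0 .
\]
The same argument applies to every sample and to $\sigma=-1$. Thus $\E\|F-ey\|_N^2\to0$ with $e=\beta\,\E V\le C$.

We finally bound $e$ from below. Replacing $\psi$ by $\phi$ in \eqref{cavity} does not change $\E V$, so $\E\av{v_1(w)}=\gamma\E V+O(\gamma^2)$. The $M$ samples are exchangeable, and $\pi$ has nonnegative entropy relative to $dw$. Hence
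\[
M\gamma\,\E\av{v_1(w)}\ge\E\log\mathcal Z .
\]
Always $\log\mathcal Z\ge0$, by Jensen's inequality. On good inputs, restrict the integral defining $\mathcal Z$ to the ball of radius $\zeta<1$ around a maximizer. This ball has measure at least $(\zeta/3)^d$. Lemmas \ref{lem1} and \ref{lem2}, applied with $M$ samples, give
\[
\E\log\mathcal Z\ge\gamma\sqrt{Md}\,\big(\cE-C\sqrt\zeta-o(1)\big)-d\log(3/\zeta).
\]
Consequently
\[
e\ge\frac{\cE-C\sqrt\zeta}{\sqrt{1+2\delta}}-\frac{\log(3/\zeta)}\beta-o(1),
\]
where $C$ depends only on $k$. Choose $\zeta$ and $\delta$ small, and then $\beta$ large.
\end{proof}

\section{Deferred Proofs}\label{s6}

\begin{proof}[\bfseries Proof of \eqref{kernel}]
By homogeneity, $\E[w\cdot x]_+[w'\cdot x]_+$ is the same for spherical and for standard Gaussian $x$. So $\sum_{j\ge0}c_{j,d}^2Q_j(q)=\sum_{j\ge0}c_j^2q^j$, where $c_j$ is the $j$th Hermite coefficient of the ReLU. Each fixed absolute moment of $w\cdot x$ differs from the Gaussian one by $O(1/d)$. Hence $c_{j,d}^2Q_j(q)=c_j^2q^j+O(1/d)$ for $j<k$, which gives the first estimate.

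Laplace's formula states that $Q_j(q)=\E(q+\mathrm i\sqrt{1-q^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one. So $|Q_j(q)|\le\E(q^2+U^2)^{\ell/2}$ for all $j\ge\ell$. Taking $\ell=k$ and $\ell=2$ gives the other two estimates.
\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{lem1}]
Let $\mathcal Q_\xi(\chi)$ be the functional in \eqref{parisi}. We use the following form of \cite[Theorem 1]{CS}. If $\xi$ is a nonzero polynomial with nonnegative coefficients and no terms of degree below two, and $u$ is a unit vector, then
\[
\E\sup_w\big(G(w)+\alpha\,u\cdot w\big)\to\min_\chi\big(\mathcal Q_\xi(\chi)+\alpha^2\chi(0)/2\big).
\]
By rotation invariance, $u$ can be replaced by $g/\sqrt d$.

Split our $\xi$ into a polynomial and a tail $\xi_{\rm t}$. By \eqref{incr} and Sudakov--Fernique, the field of the tail has expected supremum at most $\sqrt{\xi_{\rm t}'(1)}$. The tail adds at most $\xi_{\rm t}'(1)\chi(0)/2$ to $\mathcal Q$. Concavity gives $\chi(q)\ge(1-q)\chi(0)$, and hence $\chi(0)\le2\mathcal Q_\xi(\chi)/\xi(1)$. This holds for $\xi$ and for each truncation. So $\chi(0)$ stays bounded at the minimizers, and both errors vanish as $\xi_{\rm t}'(1)\to0$. This proves the first claim. For the second, insert a near-minimizer of $\mathcal Q_\xi$ and use the same bound on $\chi(0)$.
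\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{lem2}]
\emph{Good inputs.} Let $D=\dim\cP=O(d^{k-2})$. By rotation invariance, the squares of an orthonormal basis of $\cP$ sum to $D$ at every point. Since $N\gg D\log D$, the matrix Chernoff inequality \cite{Tropp} gives, with probability tending to one,
\begin{equation}\label{gram}
\|p\|_N^2=(1+o(1))\|p\|^2\qquad\text{for all }p\in\cP .
\end{equation}
In particular $\|w\cdot x\|_N\le2$, $\|\phi_w\|_N\le C$, and $\|\phi_w-\phi_{w'}\|_N\le C|w-w'|$.

Consider the functions $g=|w\cdot x|/2+p$ with $p\in\cP$ and $\|p\|\le2$. Their fourth moments are bounded, by hypercontractivity on the sphere \cite{Beckner}. The lower-tail inequality for sums of nonnegative variables gives $\Pr(\|g\|_N^2\le\|g\|^2-\eta)\le e^{-c\eta^2N}$. A net of size $e^{O(D)}$ and \eqref{gram} then yield $\|g\|_N^2\ge\|g\|^2-o(1)$ for all such $g$. The matching upper bound follows from \eqref{gram} and the identity
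\[
\big\||w\cdot x|/2+p\big\|_N^2+\big\||w\cdot x|/2-p\big\|_N^2=\tfrac12\|w\cdot x\|_N^2+2\|p\|_N^2 .
\]
Apply this to $g=\phi_w\pm p$ with $\|p\|\le1$. We get $\|\phi_w\|_N^2=\|\phi_w\|^2+o(1)$ and $\|\Pi\phi_w\|_N=o(1)$, uniformly in $w$.

Let $\phi^R$ be $\phi$ clipped to $[-R,R]$. Hoeffding's inequality and a net give $(\phi_w^R,\phi_{w'}^R)_N=\E\phi_w^R\phi_{w'}^R+o(1)$ uniformly. Also $(\phi-\phi^R)^2\le\phi^2-(\phi^R)^2\le\phi^4/R^2$. Therefore, for each fixed $R$,
\begin{equation}\label{clip}
\|\phi_w-\phi_w^R\|_N\le C/R+o(1),\qquad|(\phi_w^R,\phi_{w'}^R)_N-\xi(w\cdot w')|\le C/R+o(1).
\end{equation}
A diagonal argument over integers $R$ gives events of probability tending to one on which all these estimates hold. These are the good inputs.

\emph{Parts (a) and (b).} Suppose that vectors $a_\theta\in\mathbb R^N$ are indexed by a bounded subset of $\mathbb R^{O(d)}$, are $C$-Lipschitz in $\|\cdot\|_N$, and have norm at most $\eta\le C$. Dudley's inequality gives
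\begin{equation}\label{dudley}
\E\sup_\theta|(y,a_\theta)_N|\le C\sqrt{\eta\,d/N}.
\end{equation}
Apply this to $\phi_w-\phi_{w'}$ and to $\Pi\phi_w$, and note that $\E\|\Pi y\|_N^2\le D/N$. For $G$, use Dudley's inequality with \eqref{incr}.

\emph{Part (c).} Replace $T$ by an $\eta$-net of size $e^{C_\eta d}$, and $\phi$ by $\phi^R$. By \eqref{clip} and \eqref{dudley}, the expected suprema change by at most $C\sqrt\eta+C/\sqrt R+o(1)$. Replace the maximum of the resulting finite vector $u$ by $(\Lambda d)^{-1}\log\sum_\theta e^{\Lambda du_\theta}$, at a cost $C_\eta/\Lambda$.

The third derivative of this function in a direction $U$ is at most $C\Lambda^2d^2\|U\|_\infty^3$. Exchange the $N$ rows of labels, one at a time, for Gaussian rows with the same covariance. By Taylor's formula, the total cost is $C\Lambda^2R^3\sqrt{d/N}=o(1)$. By \eqref{clip}, the covariance of the resulting Gaussian process is within $(C/R+o(1))/d$ of that of $\sum_aG^a$. Gaussian interpolation between the two costs $C\Lambda/R+o(1)$. Now let $d\to\infty$, $R\to\infty$, $\Lambda\to\infty$ and $\eta\to0$, in that order.

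For the tail bound, let $Z_i$ be the minimum of $Z$ over the values of row $i$. Evaluating at a maximizing tuple gives
\[
\sum_i(Z-Z_i)^2\le\frac{4m^2}d\sup_w\|\phi_w\|_N^2\le\frac Cd .
\]
Whenever this sum is at most $v$, one has $\Pr(Z\ge\E Z+\eta)\le e^{-\eta^2/(2v)}$ \cite[Theorem 6.7]{BLM}.
\end{proof}

\section{Related Work}\label{s7}

\textbf{Loss landscape.} ReLU networks have bad local minima \cite{SS}, although differentiable minima are optimal within their cells \cite{Liu}. Spurious valleys disappear at width of order $N$ \cite{VBB,WLP}. Most cells are favorable under mild over-parameterization \cite{KMTM}, and \cite{Bou} studies the corresponding question with weight decay. The analogy with spherical spin glasses was proposed in \cite{Cho} under simplifying independence assumptions. Here the spin glass is derived from the actual loss.

\textbf{Training with weight decay.} At large width the problem is equivalent to a convex program of exponential size \cite{PE}. Its difficulty is that of finding one well-correlated neuron \cite{Bach}, and it is NP-hard in the worst case \cite{WP}. For Gaussian inputs with $N/d$ fixed, \cite{KP} gives an $O(\sqrt{\log N})$ approximation in polynomial time. For polynomial $N$, \cite{BELM} determines up to logarithmic factors the total weight needed to approximately memorize random labels. Lemma \ref{lem3} sharpens the single-neuron argument used there.

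\textbf{Algorithmic barriers.} The overlap gap method originates in \cite{GS}. Its use for correlated even spin glasses and for low-degree algorithms is due to \cite{CGPR,GJW}. The sequential selection in Step 3 of Lemma \ref{lem5} follows an idea of \cite{Wein}. The use of reversibility in \eqref{linked} adapts \cite{HS2} to neurons weighted by mass. Exact thresholds for Lipschitz algorithms are known for spin glasses \cite{HS1}. We have not optimized $\cA$.

\textbf{Overlap estimates.} The three steps of Lemma \ref{lem6} adapt, in order, Lata\l a's argument \cite[Section 1.4]{Tal}, Chatterjee's spectral proof of chaos \cite{Cha}, and the quadratic coupling of Guerra and Toninelli \cite{GT}. Combining them, and using the absence of a quadratic term in $\xi$, gives overlaps of the optimal order $d^{-1/2}$ at every fixed temperature.

\textbf{Comparison with the closest results.} The closest works on random data are \cite{HSS}, which characterizes Lipschitz algorithms for a single direction, and \cite{MZ}, which studies iterative algorithms for a fixed number of directions. A barrier at bounded width could disappear under over-parameterization, as spurious valleys do. To rule this out we need two things: a lower bound independent of the width, and a proof that the inaccessible neurons really combine into a better network. These are Theorem \ref{thm2} and Lemma \ref{lem4}.

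\section{Conclusions}

For random data with $N=d^p$ samples, where $p>2$ is not an even integer, we have found the global minimum of the weight-decay loss. We have also shown that no amount of over-parameterization brings it within reach of stable algorithms. A landscape without spurious valleys can therefore still have an algorithmic barrier on typical data.

We expect the boundary at $d^2$ to be real. For $k=2$ one has $\xi''(q)=1/(2\pi\sqrt{1-q^2})$, so $\xi''^{-1/2}$ is concave. This is the condition under which spherical spin glasses can be optimized efficiently \cite{Subag}. It remains open to find the best value of $\cA$, to treat biases and even $p$, and to determine for how long gradient descent is stable.

\begin{thebibliography}{99}
\bibitem{Bach} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, 2017.
\bibitem{Beckner} W. Beckner, ``Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$,'' \emph{Proc. Natl. Acad. Sci. USA}, 1992.
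\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bou} E. Boursier et al., ``Favorability of loss landscape with weight decay requires both large overparametrization and initialization,'' arXiv:2505.22578.
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, ``Network size and weights size for memorization with two-layers neural networks,'' arXiv:2006.02855.
\bibitem{Cha} S. Chatterjee, \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{CGPR} W.-K. Chen, D. Gamarnik, D. Panchenko, and M. Rahman, ``Suboptimality of local algorithms for a class of max-cut problems,'' \emph{Ann. Probab.}, 2019.
\bibitem{CS} W.-K. Chen and A. Sen, ``Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models,'' \emph{Comm. Math. Phys.}, 2017; arXiv:1512.08492.
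\bibitem{Cho} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun, ``The loss surfaces of multilayer networks,'' \emph{AISTATS}, 2015.
\bibitem{GJW} D. Gamarnik, A. Jagannath, and A. S. Wein, ``Low-degree hardness of random optimization problems,'' \emph{FOCS}, 2020.
\bibitem{GS} D. Gamarnik and M. Sudan, ``Limits of local algorithms over sparse random graphs,'' \emph{Ann. Probab.}, 2017.
\bibitem{GT} F. Guerra and F. L. Toninelli, ``Quadratic replica coupling in the Sherrington--Kirkpatrick mean field spin glass model,'' \emph{J. Math. Phys.}, 2002.
\bibitem{HS1} B. Huang and M. Sellke, ``Tight Lipschitz hardness for optimizing mean field spin glasses,'' \emph{FOCS}, 2022.
\bibitem{HS2} B. Huang and M. Sellke, ``Strong low degree hardness for stable local optima in spin glasses,'' arXiv preprint, 2025.
\bibitem{HSS} B. Huang, M. Sellke, and N. Sun, ``Algorithmic threshold for high-dimensional projection pursuit I: general theory,'' arXiv:2608.29416.
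\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran, and G. Mont\'ufar, ``Mildly overparameterized ReLU networks have a favorable loss landscape,'' arXiv:2305.19510.
\bibitem{KP} S. Kim and M. Pilanci, ``Convex relaxations of ReLU neural networks approximate global optima in polynomial time,'' \emph{ICML}, 2024; arXiv:2402.03625.
\bibitem{Liu} B. Liu, ``Understanding global loss landscape of one-hidden-layer ReLU networks, Part 1: Theory,'' arXiv:2002.04763.
\bibitem{MZ} A. Montanari and K. Zhou, ``Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model,'' arXiv:2606.28573.
\bibitem{PE} M. Pilanci and T. Ergen, ``Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks,'' \emph{ICML}, 2020.
\bibitem{SS} I. Safran and O. Shamir, ``Spurious local minima are common in two-layer ReLU neural networks,'' \emph{ICML}, 2018.
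\bibitem{Subag} E. Subag, ``Following the ground states of full-RSB spherical spin glasses,'' \emph{Comm. Pure Appl. Math.}, 2021.
\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{VBB} L. Venturi, A. S. Bandeira, and J. Bruna, ``Spurious valleys in one-hidden-layer neural network optimization landscapes,'' \emph{J. Mach. Learn. Res.}, 2019.
\bibitem{WLP} Y. Wang, J. Lacotte, and M. Pilanci, ``The hidden convex optimization landscape of two-layer ReLU neural networks: an exact characterization of the optimal solutions,'' arXiv:2006.05900.
\bibitem{WP} Y. Wang and M. Pilanci, ``Polynomial-time solutions for ReLU network training: A complexity classification via max-cut and zonotopes,'' arXiv preprint, 2023.
\bibitem{Wein} A. S. Wein, ``Optimal low-degree hardness of maximum independent set,'' \emph{Math. Stat. Learn.}, 2022.
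\end{thebibliography}
\end{document}
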